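\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathfrak H}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Corner Criterion for Exact Reachability of Harmonic Maxwell Fields and Dirichlet Eigenmodes in Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

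\begin{abstract}
We determine when all harmonic fields of a multiply connected planar Lipschitz polygon can be created in finite time, with no residual oscillation, by currents compactly supported in an open set $\omega$. For Maxwell's equations with constant coefficients and absolute boundary conditions, this is possible if and only if the loops in $\omega$ span the first homology of the polygon and every billiard ray through a diffractive corner meets $\omega$. Rays that avoid these corners need not be controlled. For the Dirichlet wave equation in any Lipschitz polygon, the same corner condition is equivalent to spectral controllability. When it holds, every state with exponentially decaying eigenfunction coefficients is reachable. When it fails, the first eigenfunction is not reachable in any time.
\end{abstract}

\section{Introduction}

Harmonic fields are the part of an electromagnetic state that records the topology of the domain. Bozorgnia, Holst, Kumar, Kungurtsev, Licht and Tsogtgerel~\cite{source} make them the object of control. They split the electric field into a local part and a harmonic part $h$, and let a finite-dimensional actuator drive $h$ without disturbing the local fields. Reachability is then decided by the range of an actuator matrix. That matrix is postulated, and its derivation from physical devices is left open.

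A physical current, confined to a region $\omega$, excites the oscillating modes of the cavity together with the harmonic ones. The question behind the model is whether these oscillations can be cancelled exactly, so that the fields pass in finite time through
\[
 (E,B)=(0,0)\quad\longrightarrow\quad(E,B)=(h,0).
\]
Some loops must lie in $\omega$, since a current changes circulation only around holes that it encircles. One also expects the transition to be possible when, in addition, every ray of geometric optics meets $\omega$. We show that in a polygon the exact criterion lies between these two conditions. Call a vertex \textbf{diffractive} if its angle is not of the form $\pi/n$ with $n\in\N$. The relevant condition, made precise in Definition~\ref{def:ray}, is
\begin{equation}\label{CR}\tag{CR}
 \text{every billiard ray through a diffractive vertex meets }\omega .
\end{equation}

The paper has three contributions. First, on a polygon with holes, all harmonic fields are reachable if and only if $H_1(\omega;\R)\to H_1(\Omega;\R)$ is onto and \eqref{CR} holds (Theorem~\ref{thm:maxwell}). Second, for the Dirichlet wave equation in a polygon, \eqref{CR} is necessary and sufficient for spectral controllability, that is, for reaching all finite sums of eigenmodes in finite time (Theorem~\ref{thm:wave}). Third, we identify the obstruction. If \eqref{CR} fails, there is a corner at which no wave of finite duration with sources compactly supported in $\omega$ has a singular part (Proposition~\ref{prop:obstruction}). The corner singularities of harmonic fields, which limit the convergence rates observed in~\cite{source}, thus also limit what can be controlled.

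All results concern planar Lipschitz polygons, unit material coefficients, and controls compactly supported in $\omega$. The boundary conditions are absolute for Maxwell's equations and Dirichlet for the wave equation. We do not determine the minimal control time.

\subsection{Related Work}

On smooth domains, control of all finite-energy waves is governed by the geometric control condition~\cite{BLR,BG}. Without it one has approximate controllability, whose cost was estimated by Lebeau~\cite{Leb} for analytic geometries and by Laurent and L\'eautaud~\cite{LL} for smooth ones. Describing the exactly reachable states in this regime is among the problems raised in~\cite{Zua}. The closest positive results that we know are those of Haraux~\cite{Har2} and Allibert~\cite{All1,All2}, who reach eigenfunctions or analytic data in geometries where the variables separate. We know of no earlier necessary and sufficient geometric condition for spectral controllability in polygons. A different topological obstruction, for boundary control of Maxwell's equations, appears in~\cite{BeG}.

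Diffraction by cones is analyzed in~\cite{CT,BW}. The periodic cylinders of a polygon were used in~\cite{HHM} to observe eigenfunctions from a neighbourhood of the corners; see~\cite{CGM,QD} for polyhedra. We also borrow the passage from resolvent estimates to observability~\cite{BZ}, Haraux's device for adding finitely many frequencies~\cite{Har1}, Kijowski's arrival-time density~\cite{Kij}, and the Gaussian and maximum-principle methods of analytic microlocal analysis~\cite{Sjo,Mar}.

\section{Background on Harmonic Fields and Billiard Rays}

Throughout, $\Omega\subset\R^2$ is a bounded connected Lipschitz polygon with $b_1$ holes, $\omega\subset\Omega$ is open and nonempty, and $\Box=\partial_t^2-\Delta$.

\subsection{The planar de Rham complex}

In the absolute complex $H^1\to H(\rot)\to L^2$, the adjoint of $\rot E=\partial_1E_2-\partial_2E_1$ is $\curl B=(\partial_2B,-\partial_1B)$, with domain $H^1_0(\Omega)$. The harmonic space has dimension $b_1$ and equals
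\[
 \HH^1=\{\curl\psi:\ \psi\in H^1(\Omega),\ \Delta\psi=0,\ \psi\text{ is constant on each component of }\partial\Omega\}.
\]
Let $\HH^1_\omega$ consist of the orthogonal projections onto $\HH^1$ of the divergence-free $L^2$ fields with compact support in $\omega$.

\begin{lemma}[Modes carried by $\omega$]\label{lem:top}
If $\curl\psi\in\HH^1_\omega$, there is $\vartheta\in C^\infty(\overline\Omega)$ with $\nabla\vartheta\in C_c^\infty(\omega)^2$ and $\psi-\vartheta\in H^1_0(\Omega)$. The dimension of $\HH^1_\omega$ is the rank of $H_1(\omega;\R)\to H_1(\Omega;\R)$.
\end{lemma}

\begin{proof}
A divergence-free field with compact support in $\omega$, extended by zero, has the form $\curl\vartheta$ on $\R^2$. Its projection is the curl of the harmonic extension of $\vartheta|_{\partial\Omega}$. Mollifying $\vartheta$ does not change these boundary values. By de Rham's theorem, $h\in\HH^1$ is orthogonal to $\HH^1_\omega$ exactly when $h|_\omega$ is a gradient, that is, when its periods on loops in $\omega$ vanish.
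\end{proof}

\subsection{Rays and unfolding}

\begin{definition}[Rays]\label{def:ray}
A \textbf{ray} is a path $\gamma:\R\to\overline\Omega$ that is a locally uniform limit of unit-speed billiard trajectories $\gamma_n:[-n,n]\to\overline\Omega$ avoiding the vertices. A \textbf{corner ray} is a ray that passes through a diffractive vertex. Condition \eqref{CR} says that every corner ray meets $\omega$.
\end{definition}

We remove the boundary by reflection. Take the Coxeter group with one generator $s_i$ for each side. For adjacent sides impose $(s_is_j)^n=1$, where the angle is $\pi/n$, or where $n=2$ if the vertex is diffractive. By Selberg's lemma this group has a torsion-free normal subgroup of finite index consisting of even elements. Glue copies of $\overline\Omega$ indexed by the quotient group. The result is a closed oriented surface $X$, flat outside the set $\Sigma$ of points above the diffractive vertices. Put $X_0=X\setminus\Sigma$.

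Subsets of $\Omega$ are identified with their preimages, and Dirichlet functions with their odd extensions to $X$. The Laplacian on $X$ has form domain $H^1(X)$. Rays lift to limits of geodesics of $X_0$, and such limits project to rays.

If no vertex is diffractive, we let $\Sigma$ be the preimage of an arbitrary point of $\omega$, and delete that point from $\omega$. Every ray through $\Sigma$ then meets $\omega$. Thus we may always assume $\Sigma\neq\emptyset$.

Let $\omega_0\subset X_0$ be open. The \textbf{trapped set} $K\subset S^*X_0$ is the union of the complete geodesics of $X_0$ that miss $\omega_0$. A direction is \textbf{$S$-visible} if its geodesic meets $\omega_0$ at some time greater than $S$ and at some time less than $-S$, without meeting $\Sigma$ in between. A \textbf{saddle connection} is a geodesic of $X_0$ with both ends in $\Sigma$.

\begin{lemma}[Trapped set]\label{lem:trap}
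Suppose that every ray through $\Sigma$ meets $\omega_0$. Then $K$ is compact, and the following hold.
\begin{enumerate}
\item[(a)] Each $\rho_0\in K$ is tangent to the circle $y=0$ of an isometrically immersed cylinder $(\R/L\Z)\times(y_-,y_+)\to X_0$. There are open intervals $I_-\Subset(y_-,0)$ and $I_+\Subset(0,y_+)$ whose products with suitable open arcs are mapped into $\omega_0$. All points of $K$ near $\rho_0$ are horizontal in this cylinder.
\item[(b)] For each $S$, the set $K$ has a neighbourhood $\mathcal N$ such that all directions in $\mathcal N\setminus K$ are $S$-visible.
\item[(c)] The maximal geodesics of $X_0$ that miss $\omega_0$ and are not in $K$ form a finite set $\Gamma$ of oriented saddle connections.
\end{enumerate}
\end{lemma}

\begin{proof}
A ray that misses $\omega_0$ avoids $\Sigma$, and so lies in $K$. Compactness follows from the Arzel\`a--Ascoli theorem. A geodesic that stays at positive distance from $\Sigma$ is closed; see~\cite{GKT} and~\cite[Section~4]{HHM}. (On a torus with marked points, the other geodesics are dense.) Since $X$ is oriented, a closed geodesic lies in a maximal cylinder of parallel ones. Its height is finite because the distance to $\Sigma$ is bounded. Its two boundary curves are rays through $\Sigma$, so they meet $\omega_0$. This gives $I_\pm$.

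A geodesic starting near $\rho_0$ with small nonzero slope needs a long time to reach the heights $I_\pm$, and it makes a full turn while crossing each of them. It is therefore $S$-visible. One with zero slope is closed, so it is either in $K$ or $S$-visible. This proves (a) and (b).

If the geodesics in (c) contained arbitrarily long segments, the midpoints would accumulate on $K$, contrary to (b). There are only finitely many saddle connections of bounded length.
\end{proof}

\subsection{Cutoffs with exponentially small errors}

Our estimates involve a large parameter, called $\lambda$ or $\Lambda$. A quantity is \textbf{negligible} if it is $O(e^{-c\lambda})$ for some $c>0$. We write $A\lesssim B$ for $A\le C\lambda^NB$, with $C,N$ independent of $\lambda$.

\paragraph{Smoothed indicators}
The entire function $\I_\ell(\zeta)=\sqrt{\lambda/2\pi}\int_{-\ell}^{\ell}e^{-\lambda(\zeta-s)^2/2}\,ds$ satisfies
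\begin{equation}\label{eq:ind}
 |\I_\ell(\zeta)|\le e^{\frac\lambda2[(\im\zeta)^2-(|\re\zeta|-\ell)_+^2]},\qquad
 |1-\I_\ell(\zeta)|\le e^{\frac\lambda2[(\im\zeta)^2-(\ell-|\re\zeta|)_+^2]} .
\end{equation}
On bounded sets its derivatives obey both bounds up to powers of $\lambda$.

\paragraph{Filters}
Let $I\subset\R$ be compact, with a bounded neighbourhood $I'$, and let $\delta>0$. By~\cite[Theorem~1.4.2]{Hor} there is a function $0\le Q\le1$, equal to one on $\Lambda I$ and supported in $\Lambda I'$, with $|Q^{(k)}|\le(C\delta)^k$ for $k\le\delta\Lambda$. We call $Q$ a \textbf{filter}. Integration by parts shows that the kernel of $Q(D_t)$ has $L^1$ norm $O(e^{-\delta\Lambda})$ on $|t|\ge3C\delta$. Unless stated otherwise, $\delta$ is so small that the kernel is negligible outside $[-1,1]$. The same then holds for $\tau^{-2}Q(\tau)$ if $0\notin\overline{I'}$. Differences of filters give partitions of unity.

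\paragraph{The two-constants theorem}
Suppose that a holomorphic function is bounded by $M$ on a disc and by $m\le M$ on a segment inside it. Then it is bounded by $m^\gamma M^{1-\gamma}$ on any given compact subset of the disc. The exponent $\gamma\in(0,1)$ depends only on the configuration up to similarity.

\section{Control Problem and Main Results}

\subsection{Control Problem Formulation}

The planar Maxwell system with current $z$ is
\begin{equation}\label{eq:maxwell}
 \partial_tE=\curl B-z,\qquad \partial_tB=-\rot E,\qquad (E,B)(0)=0 .
\end{equation}
Solutions are mild solutions in $L^2$, so the condition $B|_{\partial\Omega}=0$ is carried by the domain of $\curl$. A field $h\in\HH^1$ is \textbf{reachable} if $(E,B)(T)=(h,0)$ for some $T<\infty$ and some $L^2$ current supported in $[0,T]\times F$, with $F\subset\omega$ compact.

\begin{theorem}[Topological reachability]\label{thm:maxwell}
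\leavevmode
\begin{enumerate}
\item[(a)] Every reachable field lies in $\HH^1_\omega$.
\item[(b)] If \eqref{CR} holds, every field in $\HH^1_\omega$ is reachable by a smooth divergence-free current.
\item[(c)] If \eqref{CR} fails, there is a diffractive vertex across which every reachable field extends real-analytically. If $b_1\ge1$, some harmonic field has no such extension.
\end{enumerate}
Hence, for $b_1\ge1$, all harmonic fields are reachable if and only if $H_1(\omega;\R)\to H_1(\Omega;\R)$ is onto and \eqref{CR} holds.
\end{theorem}

Now consider $\Box u=f$ with Dirichlet conditions and zero initial data. A state is \textbf{reachable from $(T,F)$} if it equals $(u,\partial_tu)(T)$ for some $f\in L^2((0,T)\times F)$. Let $\phi_j$ be the Dirichlet eigenfunctions, with $-\Delta\phi_j=\lambda_j^2\phi_j$.

\begin{theorem}[Spectral controllability]\label{thm:wave}
The following are equivalent.
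\begin{enumerate}
\item[(i)] Condition \eqref{CR} holds.
\item[(ii)] For every $\eta>0$ there are $T<\infty$ and a compact $F\subset\omega$ such that every state with both components in $e^{-\eta\sqrt{-\Delta}}L^2(\Omega)$ is reachable from $(T,F)$.
\item[(iii)] The state $(\phi_1,0)$ is reachable from some $(T,F)$ with $F\subset\omega$ compact.
\end{enumerate}
\end{theorem}

\subsection{Standing Domain Examples}

\paragraph{Rectangle with convex holes}
Here the topological condition implies \eqref{CR}. Indeed, if $\HH^1_\omega=\HH^1$, Lemma~\ref{lem:top} gives for each hole a function $\vartheta$ equal to one on its boundary and zero on the other boundary components. This function is constant along any ray that misses $\omega$. But a corner ray touches a hole and must also touch another component, because no trajectory reflects twice in succession on a convex obstacle. Thus one thin loop around each hole suffices, even if whole families of periodic orbits miss the loops.

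The conclusion carries over to the two-hole slab $\Omega\times(0,H)$ of~\cite{source}, with currents in $\omega\times[0,H]$. Its harmonic $1$-forms are those of $\Omega$, and planar solutions extend as constants in the vertical direction.

\paragraph{A recess in the wall}
Add a rectangular recess to the outer wall of the previous domain. The orbits bouncing across the recess converge to the segment across its mouth, which is a corner ray. If $\omega$ misses that one segment, some harmonic field is unreachable. With a single hole, no nonzero harmonic field is reachable. This holds however small the recess is.

\section{The Obstruction at an Uncontrolled Corner}

\begin{proposition}[Waves of finite duration]\label{prop:obstruction}
If \eqref{CR} fails, there is a diffractive vertex $p$, of angle $\alpha$, with the following property. Let $U\in C_c^\infty(\R;H^1_0(\Omega))$ satisfy $\Box U=0$ outside $\R\times F$, with $F\subset\omega$ compact. In polar coordinates at $p$ write
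\[
 U=\sum_{\nu\in(\pi/\alpha)\N}U_\nu(t,r)\sin\nu\theta .
\]
Then $U_\nu=0$ for small $r$ whenever $\nu\notin\N$.
\end{proposition}

\begin{proof}
We may take $U$ real and supported in $|t|\le T$. Put $\ell=T+3$ and $L=2T+6$.

\medskip\noindent\textbf{A long rectangle.}
Lift a corner ray $\gamma=\lim\gamma_n$ that misses $\omega$ to $X$. It meets $\Sigma$ at a discrete set of times. Along a subsequence, the $\gamma_n$ eventually pass each of these points on a fixed side, and $\gamma$ makes the angle $\pi$ on that side. Developed along these sides, a compact piece of $\gamma$ becomes a straight segment with finitely many marked points. Any nearby line that passes them on the prescribed sides represents a geodesic of $X_0$. Since $\gamma_n$ develops to such a line, the side changes at most once along $\gamma$.

Let $p$ be the last passage before the change, or any passage if there is no change. This choice does not depend on $U$. Take the piece of length $2L+2$ centred at $p$. If the side changes, rotate the piece slightly about $p$, so that it passes all other marked points on the prescribed sides. Its small translates towards the side prescribed at $p$ fill a rectangle
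\[
 \mathcal R=(-L-1,L+1)\times(0,2d),\qquad d\le\tfrac14,
\]
immersed in $X_0\setminus F$. The origin corresponds to $p$. Near the origin, the positive and negative $x$-axes have polar angles $\theta_0$ and $\theta_0+\pi$.

\medskip\noindent\textbf{Evanescent test waves.}
Put $W(\zeta)=e^{-i\lambda\zeta}\I_\ell(\zeta)$. For $\sigma\in\mathbb C$ the function
\[
 w_\sigma=W(x\cosh\sigma-t-iy\sinh\sigma)
\]
solves the wave equation. Let $\kappa(x,y)$ be a product cutoff, equal to one on $[-L,L]\times[0,d]$ and zero near the top and lateral sides of $\mathcal R$. Green's formula gives
\[
 \Phi(\sigma):=\int_{y=0}\kappa\,(w_\sigma\partial_yU-U\partial_yw_\sigma)\,dx\,dt=-\int_{\R\times\mathcal R}U\,\Box(\kappa w_\sigma),
\]
where the trace of $\partial_yU$ is taken in $H^{-1/2}$.

The first expression and \eqref{eq:ind} show that $|\Phi(\sigma)|\lesssim e^{C\lambda|\sigma|^2}$ for $|\sigma|\le1$. In the second expression only the regions $y\ge d$ and $|x|\ge L$ contribute, so $|\Phi(\sigma)|\lesssim e^{-\lambda d\sigma/2}$ for $0<\sigma\le1$. Apply the two-constants theorem on $|\sigma|<2\epsilon$ with the segment $[\epsilon/2,\epsilon]$. For $|\sigma|\le\epsilon$ it gives
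\[
 |\Phi(\sigma)|\lesssim e^{\lambda(4C\epsilon^2-\gamma_0 d\epsilon/4)},
\]
with $\gamma_0>0$ absolute. Fix $\epsilon$ so small that this is negligible.

The difference $\Phi(\sigma)-\Phi(-\sigma)$ does not involve $\partial_yU$. With $\tilde\I=\I_\ell+i\I_\ell'/\lambda$, we conclude that
\begin{equation}\label{eq:radon}
 \int_{y=0}\kappa\,U\,e^{-i\lambda(kx-t)}\,\tilde\I(kx-t)\,dx\,dt
\end{equation}
is negligible, uniformly for $k$ in a compact interval contained in $(1,2)$.

\medskip\noindent\textbf{Localization at the corner.}
Choose $R\le1$ so that the disc of radius $2R$ about $p$ is a cone disjoint from $F$, and put $\ell_0=R/32$. We have
\[
 \I_{\ell_0}(x)=\int m(k)e^{-i\lambda kx}\,dk,\qquad m(k)=\frac{\sin\lambda\ell_0k}{\pi k}\,e^{-\lambda k^2/2}.
\]
Integrate \eqref{eq:radon} against $m(k-k_0)$ over a small fixed interval $|k-k_0|\le\delta$. For $|x|\le1$ the factor $\tilde\I$ equals one up to a negligible error, so the $k$-integral produces $e^{-i\lambda k_0x}\I_{\ell_0}(x)$.

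For $|x|\ge1$, move the contour to $k-is\operatorname{sgn}x$. The integrand there is
\[
 \lesssim\exp\lambda\bigl(-s+\ell_0s+Cs^2-\tfrac12(k-k_0)^2\bigr).
\]
For a small fixed shift this is negligible, both on the shifted segment and on the vertical sides. Writing $\hat U=\int Ue^{i\lambda t}dt$, we find that
\begin{equation}\label{eq:local}
 \int_{|x|\le2\ell_0}\hat U(\lambda,x,0)\,e^{-i\lambda x\cosh\sigma}\,\I_{\ell_0}(x)\,dx
\end{equation}
is negligible, uniformly for $\sigma$ in a compact interval contained in $(0,\infty)$.

\medskip\noindent\textbf{The Bessel expansion.}
The facts about Bessel functions used in this paper are in~\cite{Wat}. We have $\hat U_\nu=a_\nu(\lambda)J_\nu(\lambda r)$. These functions are uniformly bounded on $R/8\le r\le R$, since $\hat U$ is bounded in $H^1$. For $\nu\le\lambda R/4$, Debye's asymptotics on $[R/2,R]$ give $|a_\nu|\le C\sqrt\lambda$.

For larger $\nu$, the maximum principle for $(r\partial_r)^2\hat U_\nu=(\nu^2-\lambda^2r^2)\hat U_\nu$ gives $|\hat U_\nu|\le C(8r/R)^{\nu/2}$ on $r\le R/8$. These modes contribute negligibly to \eqref{eq:local}.

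Schl\"afli's formula
\begin{equation}\label{eq:schlafli}
 J_\nu(\zeta)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\zeta\sin\beta-i\nu\beta}d\beta-\frac{\sin\pi\nu}{\pi}\int_0^\infty e^{-\zeta\sinh s-\nu s}ds
\end{equation}
shows that $|J_\nu(\zeta)|\le2e^{|\im\zeta|}$ for $\re\zeta\ge0$. Deform $[0,2\ell_0]$ into the path through $\mp is_0$ and $2\ell_0\mp is_0$, with $s_0$ small. Since $\cosh\sigma>1$, only the first leg matters, and uniformly in $\nu$,
\begin{align*}
 \int_0^{2\ell_0}J_\nu(\lambda r)e^{\mp i\lambda r\cosh\sigma}\I_{\ell_0}(r)\,dr
 &=\mp ie^{\mp i\pi\nu/2}\int_0^\infty I_\nu(\lambda s)e^{-\lambda s\cosh\sigma}ds+O(e^{-c\lambda})\\
 &=\mp ie^{\mp i\pi\nu/2}\frac{e^{-\nu\sigma}}{\lambda\sinh\sigma}+O(e^{-c\lambda}).
\end{align*}
The two half-axes combine through the identity
\[
 e^{i\pi\nu/2}\sin\nu(\theta_0+\pi)-e^{-i\pi\nu/2}\sin\nu\theta_0=e^{i\nu(\theta_0+\pi/2)}\sin\pi\nu .
\]
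Therefore
\[
 \sum_{\nu\le\lambda R/4}a_\nu(\lambda)\,e^{i\nu(\theta_0+\pi/2)}\sin(\pi\nu)\,e^{-\nu\sigma}
\]
is negligible on an interval of $\sigma$. It is a polynomial in $e^{-\pi\sigma/\alpha}$ of size $\lesssim1$ on the unit disc. By the two-constants theorem and Cauchy's estimate, each fixed coefficient is negligible. For $\nu\notin\N$, the real function $U_\nu(\cdot,r)$ thus has an exponentially decaying Fourier transform. It is analytic and compactly supported, hence zero.
\end{proof}

\section{The Stationary Problem}

In this section $\omega_0$, $K$ and $\Gamma$ are as in Lemma~\ref{lem:trap}. We show that high-frequency waves cannot concentrate on $\Gamma$. A beam along a saddle connection splits at its endpoint into a left half and a right half, and we first treat this splitting abstractly.

Let $\Pi_\pm$ be the projections of $L^2(\R)$ onto positive and negative frequencies. Let $V_\ell$ be multiplication by $e^{-i\ell s^2/2}$.

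\begin{lemma}[Split beams]\label{lem:split}
Let $\sigma_\pm$ be injective maps from subsets of a finite set $\Gamma$ into $\Gamma$, neither having a periodic point. For $e\in\Gamma$ let $f_e$ be a bounded sequence in $L^2(\R)$. Let $\tilde f_e=c_eV_{\ell_e}f_e+o(1)$, where $\ell_e>0$ is fixed and $c_e$ is a sequence of unimodular numbers. Suppose that
\[
 \Pi_\pm f_{\sigma_\pm e}=\Pi_\pm\tilde f_e+o(1)
\]
on the domain of $\sigma_\pm$. Suppose also that $\Pi_\pm\tilde f_e\to0$ outside that domain, and that $\Pi_\pm f_e\to0$ outside the range of $\sigma_\pm$. Then every $f_e\to0$.
\end{lemma}

\begin{proof}
Define an operator $0\le M\le1$ by
\[
 \ip{Mf}{f}=\frac1{2\pi}\sum_\pm\int_{-\infty}^0\Bigl|\int_0^\infty f(\pm s)e^{-its^2/2}\sqrt s\,ds\Bigr|^2dt .
\]
For $M_e=V_{\ell_e}^*MV_{\ell_e}$ the upper limit $0$ becomes $\ell_e$, so $M_e\ge M$.

Identify $L^2(\R)$ with $L^2(\R_+;\mathbb C^2)$ and expand in the powers $s^{-1/2+ia}$. Then $M$ becomes the scalar multiplier $(1+e^{\pi a})^{-1}$. The projections $\Pi_\pm$ become matrices whose entries are affine in $\tanh\pi a$ and $1/\cosh\pi a$. Thus $\Pi_\pm$ commute with $M$, and their entries are continuous functions of $M$ on $[0,1]$.

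The hypotheses now give, for every $\varphi\in C[0,1]$,
\[
 \sum_e\ip{(\varphi(M_e)-\varphi(M))f_e}{f_e}
 =\sum_e\ip{\varphi(M)\tilde f_e}{\tilde f_e}-\sum_e\ip{\varphi(M)f_e}{f_e}+o(1)=o(1).
\]
For $\varphi(x)=-(x+c)^{-1}$ with $c>0$, each operator $\varphi(M_e)-\varphi(M)$ is nonnegative. Hence $(\varphi(M_e)-\varphi(M))f_e\to0$. These functions span a dense subspace of $C[0,1]$, so the same limit holds for every continuous $\varphi$.

Constant matrices commute with $M$ and $V_\ell$. It follows that $[\Pi_\pm,V_{\ell_e}]f_e\to0$, and so $\norm{\Pi_\pm\tilde f_e}=\norm{\Pi_\pm f_e}+o(1)$. Following $\sigma_\pm$ from $e$ until it is undefined gives $\Pi_\pm f_e\to0$.
\end{proof}

\begin{proposition}[Quasimodes]\label{prop:quasi}
Let $\lambda\to\infty$ along a sequence. Let $v=v_\lambda\in\operatorname{dom}\Delta$ be bounded in $L^2(X)$, with $\norm{(\Delta+\lambda^2)v}=o(\lambda)$ and with semiclassical measure $\mu$ on $T^*X_0$. If $\mu$ vanishes over $\omega_0$ and near $K$, then $v\to0$ in $L^2(X)$.
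\end{proposition}

\begin{proof}
The measure is carried by $S^*X_0$ and is invariant under the local geodesic flow~\cite[Chapter~5]{Zwo}. By Lemma~\ref{lem:trap} it is carried by $\Gamma$. Choose $R$ so small that the discs $D(p,2R)$, $p\in\Sigma$, are disjoint cones which $\Gamma$ meets only in radial segments.

\medskip\noindent\textbf{Exact solutions near a cone point.}
Let $\phi\in\operatorname{dom}\Delta$ have compact support in $D(p,2R)$. Dilation invariance of the Dirichlet integral gives $\re\ip{(\Delta+\lambda^2)\phi}{r\partial_r\phi}=-\lambda^2\norm\phi^2$. Together with $\norm{\nabla\phi}^2\le\lambda^2\norm\phi^2+\norm{(\Delta+\lambda^2)\phi}\norm\phi$, this yields
\begin{equation}\label{eq:rellich}
 \lambda\norm\phi\le C\norm{(\Delta+\lambda^2)\phi}.
\end{equation}
Applied to a cutoff of $v$, it shows that it suffices to prove $\mu=0$.

By \eqref{eq:rellich} and the Hahn--Banach theorem, $v$ differs by $o(1)$ in $L^2(D(p,2R))$ from a function orthogonal to all $(\Delta+\lambda^2)\phi$. That function has the form
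\[
 \sum_\nu a_\nu\sqrt\lambda\,J_{|\nu|}(\lambda r)e^{i\nu\theta},
\]
where $\nu$ runs over the frequencies of the angular circle. The singular Bessel functions are excluded by testing with cutoffs of the regular ones.

On the annulus $R/2<r<R$ we have $\lambda^{-1}\partial_\theta v\to0$, because $\mu$ is radial. We may therefore keep only the modes $|\nu|\le\epsilon_\lambda\lambda$ there, for some $\epsilon_\lambda\to0$. For these modes $\sum|a_\nu|^2\le C$, by Debye's asymptotics.

\medskip\noindent\textbf{Incoming and outgoing amplitudes.}
Let $\kappa$ be an even cutoff of small support, equal to one near zero. Put
\[
 m_r(\nu)=\frac{\sqrt\lambda}{2\pi}\int\kappa(\beta)e^{i\lambda r\cos\beta+i\nu\beta}d\beta,\qquad
 A^{\rm out/in}(\theta)=\sum a_\nu e^{\mp i\pi|\nu|/2}e^{i\nu\theta}.
\]
Use \eqref{eq:schlafli}, and integrate by parts away from $\beta=\pm\pi/2$. On the annulus this gives
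\[
 v=m_r(D_\theta)A^{\rm out}+\overline{m_r}(D_\theta)A^{\rm in}+o(1).
\]
By stationary phase, the two terms have radial frequencies $\pm\lambda(1+o(1))$. Also $|m_r(\nu)|=(2\pi r)^{-1/2}+o(1)$, and $m_r$ changes by $o(1)$ between consecutive frequencies. Thus $m_r(D_\theta)$ commutes with trigonometric polynomials up to $o(1)$.

Consequently $|A^{\rm out}|^2$ concentrates at the angles $\theta_e$ at which the connections $e\in\Gamma$ leave $p$. Likewise $|A^{\rm in}|^2$ concentrates at the angles $\theta'_e$ from which they arrive. In particular both amplitudes tend weakly to zero. Using the initial and final cone points of $e$ respectively, and a much narrower cutoff $\kappa_0$, define
\[
 f_e(\beta)=\kappa_0(\beta)A^{\rm out}(\theta_e+\beta),\qquad \tilde f_e(\beta)=\kappa_0(\beta)A^{\rm in}(\theta'_e+\beta).
\]

\medskip\noindent\textbf{Transport along a connection.}
Develop $e$ onto the segment $(0,\ell_e)\times\{0\}$, and put
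\[
 \mathcal Hf=\frac{\sqrt\lambda}{2\pi}\int e^{i\lambda(x\cos\beta+y\sin\beta)}f(\beta)\,d\beta .
\]
This is an exact Helmholtz solution. Every semiclassical measure of $v-\mathcal Hf_e$ vanishes near the lift of $e$ over the first annulus, and hence along the whole lift by invariance. The same holds for $v-\mathcal H(e^{-i\lambda\ell_e\cos\beta}\tilde f_e)$, starting from the other end. So it holds for $\mathcal Hq$, where $q=f_e-e^{-i\lambda\ell_e\cos\beta}\tilde f_e$.

On the other hand, $\beta q\to0$ and $\lambda^{-1}q'\to0$ in $L^2$. By Plancherel's theorem in $y$, the functions $y\mathcal Hq$ and $\lambda^{-1}\partial_y\mathcal Hq$ tend to zero in $L^2(dy)$, while $\norm{\mathcal Hq}^2_{L^2(dy)}=\norm q^2/2\pi+o(1)$. All the mass of $\mathcal Hq$ thus lies on the lift of $e$, and $q\to0$. In the variable $s=2\sqrt\lambda\sin(\beta/2)$, with the unitary normalization, this reads
\[
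 \tilde f_e=e^{i\lambda\ell_e}V_{\ell_e}f_e+o(1).
\]

\medskip\noindent\textbf{Passage through a cone point.}
The parts of the amplitudes with $\nu\ge0$ and $\nu<0$ satisfy $A^{\rm out}_\pm(\theta)=A^{\rm in}_\pm(\theta\mp\pi)$. The corresponding projections have compact commutators with cutoffs. Locally they differ by compact operators from the projections $\Pi_\pm$ in the variable $2\sin(\beta/2)$, and $\Pi_\pm$ commute with dilations. Compact terms disappear because the amplitudes are weakly null.

We obtain the relations in Lemma~\ref{lem:split}, where $\sigma_\pm e$ is the connection leaving the endpoint of $e$ at angle $\theta'_e\pm\pi$, if it belongs to $\Gamma$. A periodic orbit of $\sigma_+$ or of $\sigma_-$ would be a limit of parallel geodesics of $X_0$. It would be a ray through $\Sigma$ missing $\omega_0$, so there is none. Hence all amplitudes tend to zero, and $\mu=0$.
\end{proof}

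\section{Time-dependent Observability}

A \textbf{wave} is a finite sum $u=\sum a_je^{i\tau_jt}\phi_j$. Here each Dirichlet eigenfunction is normalized in $L^2(X)$ and listed twice, with $\tau_j=\pm\lambda_j$. Put $|u|^2=\sum|a_j|^2$. We call $u$ a \textbf{$\Lambda$-wave} if $\Lambda/2\le|\tau_j|\le2\Lambda$ in all its terms. There are $O(\Lambda^2)$ such terms. Statements about $\Lambda$-waves are made for large $\Lambda$.

\begin{theorem}[Observability]\label{thm:obs}
Assume \eqref{CR}. For $\eta>0$ and $\varphi\in C_c^\infty(\R\times\omega)$ there are $T_*$, $C$ and a compact $F\subset\omega$ such that every wave satisfies
\[
 \sum_je^{-\eta|\tau_j|}|a_j|^2+\Bigl|\int\varphi\,\Delta^{-1}u\,dx\,dt\Bigr|^2\le C\norm u^2_{L^2((-T_*,T_*)\times F)} .
\]
\end{theorem}

Trapped waves can be exponentially larger than their observation. The usual remainders $O(\Lambda^{-\infty})|u|$ are therefore too large, and we need exponentially small ones. We first estimate one frequency block, and then separate the blocks by a special observation window.

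If $\Sigma$ comes from an auxiliary point, choose that point outside the spatial support of $\varphi$. The rays with $\gamma(0)\in\Sigma$ form a compact set, and meeting an open disc is an open condition. So there are finitely many discs, with $\overline D(x_i,4r_i)\subset\omega$, such that $\omega_0=\bigcup D(x_i,r_i)$ meets every ray through $\Sigma$ and contains the spatial support of $\varphi$. Put
\[
 \omega'=\bigcup D(x_i,r_i/2),\qquad\omega_1=\bigcup D(x_i,2r_i),\qquad F=\bigcup\overline D(x_i,3r_i).
\]

\subsection{Wave packets}

For $\rho=(x,\xi)$ over a compact subset of $X_0$, let $g_\rho$ be the Gaussian
\[
 (\Lambda/\pi)^{1/2}e^{i\Lambda\xi\cdot(y-x)-\Lambda|y-x|^2/2}
\]
multiplied by a radial cutoff, equal to one near $x$, of small fixed radius $r_0$. For $b\in C_c^\infty(T^*X_0)$ put
\[
 \Op(b)=(\Lambda/2\pi)^2\int b(\rho)\ip{\cdot}{g_\rho}g_\rho\,d\rho .
\]
Up to negligible errors this is locally the Euclidean anti-Wick quantization; see~\cite{Mar}. Gaussian integration gives two properties. If $b=1$ near $\supp b'$, then $\Op(b')(1-\Op(b))$ is negligible. Also, up to a negligible operator, $[\Delta,\Op(b)]=\Op(b^\sharp)$, where $b^\sharp$ is a linear combination of $\Lambda\xi\cdot\partial_xb$ and $\partial_\xi\cdot\partial_xb$.

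\begin{lemma}[Packet estimates]\label{lem:packet}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\delta>0$. If $\phi$ is a normalized eigenfunction on $X$ of frequency $\lambda$ and $\bigl|\lambda/\Lambda-|\xi|\bigr|\ge\delta$, then $\ip{\phi}{g_\rho}=O(e^{-c\Lambda})$, uniformly.
\item[(b)] On a compact set of nonzero covectors with $S$-visible directions, there is $S'$ such that all $\Lambda$-waves satisfy
\[
 |\ip{u(t)}{g_\rho}|\lesssim\norm u_{L^2((t-S',t-S)\times\omega_0)}+e^{-c\Lambda}|u| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By finite propagation speed, $\cos(\lambda t)\ip\phi{g_\rho}=\ip{\phi}{\cos(t|D|)g_\rho}$ for $|t|\le r_0$, where $|D|$ is the Euclidean operator. Integrate against $\sqrt\Lambda\,e^{-\Lambda t^2/2}\cos\lambda t$. On the left we get $\ip\phi{g_\rho}$ times a factor bounded below. On the right, up to negligible errors, we get the multipliers $e^{-(|D|\mp\lambda)^2/2\Lambda}$, which are negligible on $g_\rho$.

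(b) Take $t=0$ and develop a tube around the geodesic. Change $g_\rho$ negligibly so that its Fourier transform is supported where the frequency divided by $\Lambda$ is close to $\xi$. Put $G_\pm=\pm(2i|D|)^{-1}e^{\pm it|D|}g_\rho$. A contour shift in the Fourier integral shows that $G_\pm$ and its derivatives are negligible outside any fixed neighbourhood of $x\mp t\xi/|\xi|$, for bounded $t$. Cut $G_\pm$ off near that point.

The quantities $\ip u{\partial_tG_\pm}-\ip{\partial_tu}{G_\pm}$ are then constant in time up to $O(e^{-c\Lambda})|u|$. At $t=0$ their sum is $\ip{u(0)}{g_\rho}$, with the same error. Average each against a bump function supported at times $t<-S$ when $G_\pm$ lies in $\omega_0$, and integrate by parts in $t$. The same bump functions work for nearby $\rho$, so the estimate is uniform by compactness.
\end{proof}

The coefficients in (a) also decay rapidly in $\lambda$ for bounded $\xi$, and rapidly in $|\xi|$ for $\lambda\le2\Lambda$. By interpolation, (a) may be summed over $\lambda$ or integrated over $\xi$ in these ranges.

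\subsection{One frequency block}

\begin{proposition}[The untrapped part]\label{prop:untrapped}
Let $S\ge1$ and let $\mathcal N$ be a neighbourhood of $K$. There are $S'$ and a symbol $b$, with directions in $\mathcal N$ and support in $\frac18\le|\xi|\le8$, such that every $\Lambda$-wave satisfies $\Op(b)u=0$ on $\omega'$ and
\[
 \sup_{|t|\le S}\norm{(1-\Op(b))u(t)}\lesssim\mathcal E:=\norm u_{L^2((-S',-S)\times\omega_1)}+e^{-c\Lambda}|u| .
\]
\end{proposition}

\begin{proof}
Shrink $\mathcal N$ so that $\mathcal N\setminus K$ is $2S$-visible and the base of $\mathcal N$ has positive distance from $\omega'$. Let $b=b_0(x,\xi/|\xi|)\kappa(|\xi|)$, where $b_0\in C_c^\infty(\mathcal N)$ equals one near $K$ and $\kappa=1$ on $[\frac16,6]$. Choose $b'$ equal to one near the covectors with direction in $K$ and $\frac14\le|\xi|\le4$, and such that $b=1$ near $\supp b'$. For small $r_0$, the function $u'=(1-\Op(b))u$ equals $u$ on $\omega'$, and $\norm{u'}_{L^2(\omega_0)}\lesssim\norm u_{L^2(\omega_1)}$.

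Let $P$ be the spectral projection of $\sqrt{-\Delta}$ onto $[\Lambda/3,3\Lambda]$. For $w$ in its range and all real $\tau$,
\[
 \norm w\le C\bigl(\Lambda^{-1}\norm{(\Delta+\tau^2)w}+\norm w_{L^2(\omega_0)}+\norm{\Op(b')w}\bigr).
\]
For $\Lambda/4\le|\tau|\le4\Lambda$ this follows from Proposition~\ref{prop:quasi} by contradiction. For other $\tau$ it follows from the spectral theorem.

Let $v$ be a free solution in the range of $P$, with coefficient norm $|v|$. Apply the inequality to the time Fourier transform of $\chi v$, where $\chi$ is a fixed bump function rescaled to $I=(-S-S_0,-S)$, and take $L^2$ norms in $\tau$. The left side is at least $cS_0^{1/2}|v|$. The first term on the right is at most $CS_0^{-1/2}|v|$. For large $S_0$ we obtain
\begin{equation}\label{eq:hautus}
 |v|\le C\bigl(\norm v_{L^2(I\times\omega_0)}+\norm{\Op(b')v}_{L^2(I\times X)}\bigr).
\end{equation}

On the support of $b^\sharp$ the directions are $2S$-visible. By Lemma~\ref{lem:packet}(b), $\norm{\Box u'(t)}\lesssim\mathcal E$ for $-S-S_0\le t\le S$, if $S'$ is large. Two applications of Lemma~\ref{lem:packet}(a) show that $(1-P)u'=O(e^{-c\Lambda})|u|$. The same bound holds for $\Op(b')u'$. By Duhamel's formula, on this time interval $u'$ is within distance $\lesssim\mathcal E$ of a free solution in the range of $P$. Now apply \eqref{eq:hautus}.
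\end{proof}

\begin{proposition}[Small exponential cost]\label{prop:cost}
For every $\eta'>0$ there is $T$ such that all $\Lambda$-waves satisfy
\[
 |u|\le Ce^{\eta'\Lambda}\norm u_{L^2((-T,T)\times\omega_1)} .
\]
\end{proposition}

\begin{proof}
Write $\mathcal O$ for the norm on the right. First suppose that $\bigl||\tau_j|-\Lambda\bigr|\le\epsilon\Lambda$ in all terms, with $\epsilon$ small. The time $T$ may depend on $\epsilon$.

Choose finitely many cylinders from Lemma~\ref{lem:trap}, each with a compact subcylinder $|y|\le2y_1$, so that their horizontal directions over $|y|<y_1$ cover $K$. In one such cylinder expand $u=\sum u_m(t,y)e^{imx}$, with $m\in(2\pi/L)\Z$. Consider $|t|\le1$ and the modes with $\bigl||m|-\Lambda\bigr|\le5\epsilon\Lambda$.

Fix an interval $I\Subset I_+$. There is $\delta>0$, independent of $\epsilon$, such that all directions of slope at most $\delta$ at heights near $I$ are $1$-visible. Expand $u$ near these heights in the packets $g_\rho$. Up to negligible errors, only packets with $\xi_1$ near $m/\Lambda$ contribute to $u_m$. By Lemma~\ref{lem:packet}(a), only those with $|\xi|$ near one occur. With tolerances depending only on $\delta$, these packets have slope at most $\delta$. Lemma~\ref{lem:packet}(b) gives
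\[
 |u_m(t,y)|\lesssim\mathcal O+e^{-c_0\Lambda}|u|,\qquad y\in I,
\]
where $c_0>0$ is independent of $\epsilon$.

Each term of $u_m$ solves $f''+(\tau_j^2-m^2)f=0$, with $|\tau_j^2-m^2|\le C\epsilon\Lambda^2$. So $u_m$ is entire in $y$, and $|u_m|\lesssim e^{C\sqrt\epsilon\Lambda}|u|$ on a fixed large disc. The two-constants theorem and Young's inequality give, for small $\epsilon$,
\begin{equation}\label{eq:modes}
 |u_m(t,y)|\lesssim e^{C_1\sqrt\epsilon\Lambda}\mathcal O+e^{-\sqrt\epsilon\Lambda}|u|,\qquad|y|\le2y_1,
\end{equation}
with $C_1$ independent of $\epsilon$.

Apply Proposition~\ref{prop:untrapped} with $S=1$. For $\mathcal N$ take the directions of slope less than $\epsilon$ over the subcylinders $|y|<y_1$. Let $\rho\in\supp b$. If $\bigl||\xi|-1\bigr|\ge2\epsilon$, then $\ip u{g_\rho}=O(e^{-c\Lambda})|u|$. Otherwise, up to the same error, $\ip u{g_\rho}$ involves only the modes in \eqref{eq:modes}. Hence
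\[
 |u|\le C\sup_{|t|\le1}\norm{u(t)}\lesssim e^{C_1\sqrt\epsilon\Lambda}\mathcal O+e^{-c\Lambda}|u| .
\]
The last term is absorbed.

A general $\Lambda$-wave is a sum of $O(1/\epsilon)$ such narrow waves, centred at frequencies in $[\Lambda/2,2\Lambda]$. Obtain them from a partition by filters with parameter $\delta=1$. The observation of each is bounded by that of $u$ on a longer fixed interval, plus $Ce^{-\Lambda}|u|$. It remains to choose $2C_1\sqrt\epsilon<\min(\eta',1)$ and absorb once more.
\end{proof}

\subsection{Separation of the blocks}

Fix $\chi_*\in C^\infty(\R;[0,1])$, equal to one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. Put
\[
 \chi_0(t,x)=\sum_i\chi_*\Bigl(\frac{t^2}{S^2}+\frac{|x-x_i|^2}{9r_i^2}\Bigr).
\]
For large $S$ the level sets of each summand are long ellipsoids, which are characteristic only near their tips. The next lemma shows that distant blocks interact only over $\omega'$, up to a negligible error.

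\begin{lemma}[Ellipsoidal windows]\label{lem:window}
Fix $S$ sufficiently large, and put $Z=(-S-1,S+1)\times\omega'$. If $w$ is a $\Lambda$-wave and $v$ is a wave with frequencies at most $\Lambda/8$, then for every $n$,
\[
 \Bigl|\int\chi_0\,w\bar v\,dx\,dt\Bigr|\le C_n\Lambda^{-n}\norm w_{L^2(Z)}\norm v_{L^2(Z)}+Ce^{-c\Lambda}|w||v| .
\]
\end{lemma}

\begin{proof}
Treat one summand, with $r=r_i$ and $\varrho=|x-x_i|$. Insert $1=\zeta+(1-\zeta)$, where $\zeta=\I_{3r/8}(\varrho)$ is formed with the parameter $\Lambda$.

The time frequencies of $w\bar v$ satisfy $3\Lambda/8\le|\tau|\le3\Lambda$. In the term with $\zeta$ we may therefore replace $\chi_0$ by $Q(D_t)\chi_0$, where $Q$ is an even filter vanishing for $|\tau|\le\Lambda/4$. This function is $O(\Lambda^{-n})$, and its $L^1$ norm on $|t|\ge S+1$ is negligible. Since $\zeta$ is negligible outside $\omega'$, this term obeys the bound.

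In the other term the region $\varrho\le r/8$ is negligible. On the rest, use as coordinates $t$, the polar angle, and the argument $q$ of $\chi_*$. The Jacobian is constant, and $\varrho=3r\sqrt{q-t^2/S^2}$. At fixed $q$ the integrand is holomorphic in $t$. Replacing $t$ by $t\pm is$, with $0\le s\le1$, moves $\varrho$ by at most $Cs/S$.

The function $e^{\lambda_jx_3}\phi_j(x)$ is harmonic in three variables. The holomorphic extension of harmonic functions therefore gives $|\phi_j(x+iy)|\lesssim e^{C\Lambda|y|}$ near $F$, for small $|y|$. Expand $w\bar v$ into its terms, and shift the contour by $\pm i$ according to the sign of the time frequency. By \eqref{eq:ind}, each integrand is
\[
 \lesssim e^{\Lambda s(-3/8+C/S)}|w||v| .
\]
For large $S$ this is negligible at $s=1$. On the vertical sides $\varrho$ is within $C/S$ of $r/8$, so $1-\zeta$ is negligible there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
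Fix $S$ as in Lemma~\ref{lem:window}, and apply Proposition~\ref{prop:untrapped} with $S+2$ in place of $S$. For dyadic $\Lambda$ let $\Theta_\Lambda$ be an even filter, equal to one on $|\tau|\le\Lambda/2$ and zero on $|\tau|\ge\Lambda$. Put
\[
 Q_\Lambda=\Theta_{2\Lambda}-\Theta_\Lambda,\qquad u_\Lambda=Q_\Lambda(D_t)u .
\]
Let $c$ be smaller than the exponential rates in these two results and in the filters used below. It is fixed before the observation time is chosen.

Take $\eta'=\min(c/16,\eta/8)$. Then take $T\ge\max(S,S')$ so large that Proposition~\ref{prop:cost} holds and $\varphi$ is supported in $|t|<T-1$. Define
\[
 \chi(t,x)=\int_{-T}^T\chi_0(t-s,x)\,ds,\qquad\norm v_\chi^2=\int\chi|v|^2,\qquad N_\Lambda=\norm{u_\Lambda}_\chi .
\]
The weight $\chi$ is bounded below on $(-T,T)\times\omega_1$. Hence
\begin{equation}\label{eq:block}
 |u_\Lambda|\le Ce^{\eta'\Lambda}N_\Lambda,\qquad\norm{u_\Lambda}_{L^2((-T-S-2,T+S+2)\times\omega')}\lesssim N_\Lambda .
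\end{equation}
The second bound follows from the first and Proposition~\ref{prop:untrapped}, translated by $s\in[0,T]$, together with its time reversal.

\medskip\noindent\textbf{High frequencies.}
Let $\tilde Q_\Lambda$ be convolution with the kernel of $Q_\Lambda(D_t)$ truncated to $[-1,1]$. Its multiplier differs from $Q_\Lambda$ by $O(e^{-c\Lambda})$. Write $u=u_{\rm low}+\sum_{\Lambda\ge\Lambda_0}u_\Lambda$, with $u_{\rm low}=\Theta_{\Lambda_0}(D_t)u$. For $\Lambda\ge\Lambda_0$,
\[
 u_\Lambda=\tilde Q_\Lambda u+(Q_\Lambda-\tilde Q_\Lambda)\Bigl(u_{\rm low}+\sum_{\Lambda_0\le\Lambda'\le8\Lambda}u_{\Lambda'}\Bigr)-\sum_{\Lambda'\ge16\Lambda}\tilde Q_\Lambda u_{\Lambda'} .
\]
Take the $\chi$-inner product with $u_\Lambda$. By Lemma~\ref{lem:window} and \eqref{eq:block}, each term of the last sum contributes at most $CN_{\Lambda'}N_\Lambda/\Lambda'$. The middle term is controlled by \eqref{eq:block}, since $8\eta'\le c/2$. Thus
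\[
 N_\Lambda\le C\mathcal O(u)+C|u_{\rm low}|+C\Lambda^{-1}\sup_{\Lambda'\ge\Lambda_0}N_{\Lambda'},
\]
where $\mathcal O(u)$ is the $L^2$ norm over $\{|t|<T+S+1\}\times F$ and $C$ is independent of large $\Lambda_0$. Fix $\Lambda_0$ large, and let $u^\flat$ be the part of $u$ with $|\tau_j|\le\Lambda_0$. The supremum is finite because $u$ is a finite sum, so
\begin{equation}\label{eq:high}
 \sup_{\Lambda\ge\Lambda_0}N_\Lambda\le C\bigl(\mathcal O(u)+|u^\flat|\bigr).
\end{equation}

Let $\varphi_1\in C_c^\infty((-T+1,T-1)\times\omega_0)$ and $k\in\{0,1\}$. On waves, $\Delta=-D_t^2$. Insert a filter equal to one on the spectrum of $u_\Lambda$ and vanishing for $|\tau|\le\Lambda/4$, and move it onto $\varphi_1$ together with $D_t^{-2k}$. By \eqref{eq:block},
\begin{equation}\label{eq:test}
 \Bigl|\int\varphi_1\,\Delta^{-k}u_\Lambda\Bigr|\le C\Lambda^{-1}N_\Lambda+Ce^{-c\Lambda}|u_\Lambda|\le C\Lambda^{-1}N_\Lambda .
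\end{equation}

\medskip\noindent\textbf{Low frequencies.}
Put $T_*=T+S+2$. Suppose that waves $u^n$ tend to zero in $L^2((-T_*,T_*)\times F)$ while $|(u^n)^\flat|=1$. We may assume that $(u^n)^\flat$ converges to a nonzero wave $u^\infty$. For small $\epsilon$, the multiplier
\[
 \prod_{|\tau_j|\le\Lambda_0}\Bigl(1-\frac{\sin\epsilon(\tau-\tau_j)}{\epsilon(\tau-\tau_j)}\Bigr)
\]
is convolution with a finite measure on $[-1,1]$. Its real zeros are exactly the low frequencies. Apply \eqref{eq:high} to the filtered waves. With \eqref{eq:block}, it shows that every coefficient of $u^n$ with $|\tau_j|>\Lambda_0$ tends to zero.

By \eqref{eq:high} and \eqref{eq:test}, the series of blocks is dominated when tested against $\varphi_1$. Hence $u^n\to u^\infty$ in distributions on $(-T+1,T-1)\times\omega_0$. So $u^\infty$ vanishes there, and by analyticity it vanishes identically. This contradiction proves $|u^\flat|\le C\norm u_{L^2((-T_*,T_*)\times F)}$.

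Insert this in \eqref{eq:high}. Summing \eqref{eq:block} with the weights $e^{-\eta\Lambda/4}$ bounds the first term of the theorem. Summing \eqref{eq:test} with $k=1$ bounds the second.
\end{proof}

\section{Proofs of the Reachability Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
Assume (i), and let $(u_0,u_1)$ be as in (ii). On waves, the functional
\[
 u\mapsto\int_\Omega\bigl(u_1u(T_*)-u_0\partial_tu(T_*)\bigr)\,dx
\]
is bounded by $C(\sum e^{-\eta|\tau_j|}|a_j|^2)^{1/2}$. By Theorem~\ref{thm:obs} it equals $\int fu$ for some $f\in L^2((-T_*,T_*)\times F)$. Green's formula shows that $f$ steers zero at time $-T_*$ to $(u_0,u_1)$ at time $T_*$. This proves (ii), which implies (iii).

Assume (iii). Extend the controlled solution $u$ by zero for $t<0$ and by $\cos(\lambda_1(t-T))\phi_1$ for $t>T$. Let $U$ be a narrow time mollification of $(\partial_t^2+\lambda_1^2)u$. Then $U\in C_c^\infty(\R;H^1_0)$, the source $\Box U$ is supported over $F$, and $\int Ue^{i\lambda_1t}dt$ is a nonzero multiple of $\phi_1$.

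If \eqref{CR} failed, Proposition~\ref{prop:obstruction} would make $\phi_1$ orthogonal to $\sin(\pi\theta/\alpha)$ on small arcs around $p$. This is impossible, since $\phi_1$ has a fixed sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxwell}]
(a) If $h$ is reached at time $T$, then $\Psi=\int_0^TB\,dt$ lies in $H^1_0$, and $h=\curl\Psi-\int_0^Tz\,dt$. So $-\int_0^Tz\,dt$ is divergence-free, is supported in $F$, and has harmonic projection $h$.

(c) Extend $(E,B)$ by its static values for $t<0$ and $t>T$. A time mollification of $B$ satisfies the hypotheses of Proposition~\ref{prop:obstruction} and has time integral $\Psi$. Near $p$ we have $h=\curl\Psi$, and $\Psi$ is harmonic with only integer angular modes. Thus $\Psi=\sum c_nr^n\sin n\theta$ is analytic across $p$.

If $b_1\ge1$, let $\psi$ be harmonic, equal to zero on the boundary component containing $p$ and to one on the others. It is positive in $\Omega$, so its expansion contains $r^{\pi/\alpha}\sin(\pi\theta/\alpha)$ with a positive coefficient. Since $\pi/\alpha\notin\N$, the field $\curl\psi$ has no analytic extension.

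(b) Let $h=\curl\psi\in\HH^1_\omega$, with $\vartheta$ as in Lemma~\ref{lem:top}. Let $\chi(t)$ be smooth, equal to zero for $t\le0$ and one for $t\ge1$. For every wave,
\[
 \int\chi'(\psi-\vartheta)\,u\,dx\,dt=-\int\chi'\,\Delta\vartheta\;\Delta^{-1}u\,dx\,dt .
\]
By Theorem~\ref{thm:obs} with $\varphi=\chi'\Delta\vartheta$, this functional equals $\int fu$ for a real $f\in L^2((-T_*,T_*)\times F)$. The forward Dirichlet solution of
\begin{equation}\label{eq:V}
 \Box V=f-\chi'(\psi-\vartheta)
\end{equation}
therefore has compact support in time.

Mollify $V$, $f$ and $\chi$ in time. Then $V$ is smooth in $\R\times(\Omega\setminus F)$, by elliptic regularity. Multiply $V$ by $1-\zeta$, where $\zeta\in C_c^\infty(\omega)$ equals one near $F$. Equation \eqref{eq:V} still holds, now with some $f\in C_c^\infty(\R\times\omega)$. Set
\[
 E=\curl(\chi\psi+\partial_tV),\qquad B=\Delta V,\qquad z=-\curl(f+\chi'\vartheta).
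\]
By \eqref{eq:V}, $B=\partial_t^2V-f+\chi'(\psi-\vartheta)$ lies in $H^1_0$, and $\partial_tE-\curl B=-z$. Also $\rot E=-\partial_tB$, because $\Delta\psi=0$. The current $z$ is smooth, divergence-free and compactly supported in $\R\times\omega$. The fields equal $(0,0)$ for large negative times and $(h,0)$ for large positive times. A time translation gives a solution of \eqref{eq:maxwell}.

The final assertion follows from (a), (b), (c) and Lemma~\ref{lem:top}.
\end{proof}

\section{Conclusion}

In a planar polygon, localized currents can perform the task of an ideal topological actuator under two conditions. The homology of $\omega$ determines which modes a current can drive. The rays through the diffractive corners determine whether every such mode is guaranteed to be reached without residual oscillation, and controlling them is necessary for full reachability. The same rays decide spectral controllability of the Dirichlet wave equation. General three-dimensional polyhedra, variable coefficients and the minimal control time are not treated here.

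\end{document}
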